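# On boosting kernel regression: a proof by traces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the main theorem of Di Marzio and Taylor (2008): when the Nadaraya-Watson smoother is boosted with the $L_2$ loss, the bias vanishes exponentially fast, while the variance approaches the error variance at a slower exponential rate. The limits and the rates follow from one elementary inequality between the sum of the squared entries of a matrix and the trace of its square. They require no eigenvectors, matrix square roots or operator norms, and they come with explicit constants. The accompanying condition on the kernel is also proved directly.

*Key words:* Bias Reduction; Detailed Balance; Early Stopping; Nadaraya-Watson Estimator; Positive Definite Kernels.

## 1 Introduction

### 1.1 Objectives and motivation

Boosting (Schapire, 1990) builds an accurate estimator from repeated applications of a crude one, the *weak learner*. With squared error loss it amounts to smoothing the residuals again and again (Friedman, 2001), and so extends the *twicing* of Tukey (1977). A basic question is how bias and variance evolve along the iterations. Bühlmann and Yu (2003) answered it for linear learners with a symmetric hat matrix, finding an exponential tradeoff governed by the characteristic roots.

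The hat matrix of the Nadaraya-Watson (N-W) smoother is generally not symmetric. The main result of Di Marzio and Taylor (2008), their Theorem 2, is that the tradeoff survives. Their Theorem 1 identifies kernels to which the result applies. They read the rates off formulas involving a non-orthogonal matrix of eigenvectors and its inverse. Cornillon et al. (2008, 2011) describe the same iteration by conjugating the hat matrix to a symmetric one, diagonalizing, and transforming back.

Our aim is to take these changes of basis out of the convergence proof. In any power of the residual matrix, the entries $(i,j)$ and $(j,i)$ differ by a positive factor that does not depend on the power. The sum of the squared entries is therefore bounded by a multiple of a trace, and a trace depends on the characteristic roots alone.

Section 2 states both theorems, with their original numbering. Section 3 compares the argument with earlier ones, and Section 4 contains some final remarks. All proofs are in the Appendix.

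### 1.2 $L_2$ boosting

Suppose that

$$y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the errors are uncorrelated, with mean zero and variance $\sigma^2$. For a random design, all moments are conditional on $x_1,\dots,x_n$. Write $\mathbf y$ and $\mathbf m$ for the vectors with entries $y_i$ and $m(x_i)$. Boosting a linear learner with hat matrix $\mathbf S$ produces the fits

$$\widehat{\mathbf m}_0:=\mathbf S\mathbf y,\qquad \widehat{\mathbf m}_b:=\widehat{\mathbf m}_{b-1}+\mathbf S(\mathbf y-\widehat{\mathbf m}_{b-1}),\quad b\ge1. \tag{2}$$

For both vectors and matrices, $\|\cdot\|^2$ denotes the sum of the squared entries. Accuracy at step $b$ is measured by

$$\text{ave-bias}^2(b):=\frac1n\|\mathrm E\,\widehat{\mathbf m}_b-\mathbf m\|^2,\qquad \text{ave-var}(b):=\frac1n\sum_{i=1}^n\operatorname{var}(\widehat{\mathbf m}_b)_i,$$

and by their sum, $\text{ave-MSE}(b)$.

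## 2 $L_2$ boosting and kernel smoothing

### 2.1 The Nadaraya-Watson smoother

Let $K$ be a symmetric probability density, let $h>0$, and put $K_h(x):=K(x/h)/h$. The N-W hat matrix is $\mathbf S:=\mathbf N\mathbf K$, where

$$(\mathbf K)_{ij}:=K_h(x_i-x_j),\qquad d_i:=\sum_{j=1}^n(\mathbf K)_{ij},\qquad \mathbf N:=\operatorname{diag}(1/d_i).$$

The smoother is defined when every $d_i$ is positive, which we assume throughout. Let $\lambda_1,\dots,\lambda_n$ be the characteristic roots of $\mathbf S$, counted with multiplicity, and let $\operatorname{spec}(\mathbf S)$ be the set of them. Asymmetry will enter our bounds only through

$$\kappa:=\frac{\max_i d_i}{\min_i d_i},$$

the ratio of the largest to the smallest kernel density estimate at the design points.

### 2.2 Properties of the boosted smoother

The first theorem locates the roots.

**Theorem 1** *Suppose that $K$ is the Fourier-Stieltjes transform of a finite positive measure, and that the design points are distinct. Then $\operatorname{spec}(\mathbf S)\subset(0,1]$. Moreover, $\min\operatorname{spec}(\mathbf S)<1$ if and only if $K_h(x_i-x_j)>0$ for some $i\ne j$.*

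*Proof:* Given in the Appendix.

The unimodality assumed in the original statement is not needed. On the other hand, two provisos left implicit there cannot be avoided. Tied design points give $\mathbf S$ two equal rows, and hence a zero root; this has probability zero when the design is sampled from a density. Also, the triangular kernel with $h$ below the smallest spacing gives $\mathbf S=\mathbf I$, so that no root is less than one.

The second theorem is the main result. Neither its statement nor its proof depends on Theorem 1.

**Theorem 2** *Consider model (1), and for $b\ge0$ write $t:=b+1$.*

*(i) There is a real invertible matrix $\mathbf U$, the same for all $b$, such that, with $\boldsymbol\Delta_t:=\operatorname{diag}((1-\lambda_k)^t)$,*

$$\text{ave-bias}^2(b)=\frac1n\,\mathbf m^T(\mathbf U^{-1})^T\boldsymbol\Delta_t\mathbf U^T\mathbf U\boldsymbol\Delta_t\mathbf U^{-1}\mathbf m,$$

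$$\text{ave-var}(b)=\frac{\sigma^2}{n}\operatorname{trace}\{\mathbf U(\mathbf I-\boldsymbol\Delta_t)\mathbf U^{-1}(\mathbf U^{-1})^T(\mathbf I-\boldsymbol\Delta_t)\mathbf U^T\}.$$

*(ii) If $\operatorname{spec}(\mathbf S)\subset(0,1]$ then, as $b\to\infty$,*

$$\text{ave-bias}^2(b)\to0,\qquad \text{ave-var}(b)\to\sigma^2,\qquad \text{ave-MSE}(b)\to\sigma^2 .$$

*More precisely, put $\rho:=1-\min_k\lambda_k<1$ and $T_t:=\sum_k(1-\lambda_k)^t$, so that $\rho^t\le T_t\le n\rho^t$. Then*

$$\text{ave-bias}^2(b)\le\frac{\kappa\|\mathbf m\|^2}{n}\,T_{2t}, \tag{3}$$

$$0\le\text{ave-var}(b)-\sigma^2+\frac{2\sigma^2}{n}\,T_t\le\frac{\kappa\sigma^2}{n}\,T_{2t}, \tag{4}$$

$$V_t\le\text{ave-var}(b)\le\kappa V_t,\qquad\text{where } V_t:=\frac{\sigma^2}{n}\sum_{k=1}^n\{1-(1-\lambda_k)^t\}^2. \tag{5}$$

*Proof:* Given in the Appendix.

Part (i) and the three limits are those of Di Marzio and Taylor (2008). They also call the convergence exponentially *fast* for the bias and exponentially *slow* for the variance. In their proof these words refer to the orders $(1-\lambda_k)^t$ and $\{1-(1-\lambda_k)^t\}^2$ attached to each root. Inequalities (3) and (5) give those orders with explicit constants.

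Inequality (4) separates the two speeds. If $\rho>0$ and $\sigma>0$, the gap $\sigma^2-\text{ave-var}(b)$ is eventually positive and of exact order $\rho^t$, whereas the squared bias is $O(\rho^{2t})$. If $\rho=0$, the limits are already attained at $b=0$.

## 3 Links to previous work

### 3.1 Earlier proofs of convergence

The residual identity that opens our proof of Theorem 2 is due to Bühlmann and Yu (2003, Proposition 1). The resulting expressions for bias and variance are in Di Marzio and Taylor (2008) and Cornillon et al. (2008, Lemma 2.2). Part (i) rewrites these expressions in an eigenbasis, and we claim no novelty for it. The substance of the theorem is the control of $(\mathbf I-\mathbf S)^t$, for which three methods are available.

The first is diagonalization. The most economical version known to us is that of Cornillon et al. (2008, Section 3; 2011, Section 4.2). It forms $\mathbf N^{1/2}\mathbf K\mathbf N^{1/2}$, applies the spectral theorem, and conjugates back; to obtain bounds one must then estimate the effect of the change of basis. In our proof of part (ii), all of this is replaced by a termwise comparison of two sums.

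The second is the general theory of non-symmetric matrices, by way of the Jordan form or the spectral radius formula. Dombry and Esstafa (2020) use the Jordan form in the limit of vanishing learning rate. These tools are heavier, and the roots alone then do not determine the constants.

The third is contraction. Cornillon et al. (2008, Theorem 2.3) obtain convergence when all singular values of $\mathbf I-\mathbf S$ are below one. This does not cover Theorem 2. For example, take the Epanechnikov kernel, $h=1$, and the design $-\sqrt{0.3},\,0,\,\sqrt{0.3}$. Then

$$\mathbf S=\begin{pmatrix}10/17&7/17&0\\ 7/24&10/24&7/24\\ 0&7/17&10/17\end{pmatrix}$$

has roots $1$, $10/17$ and $1/204$, all in $(0,1]$. Yet $\mathbf I-\mathbf S$ maps $(1,-2,1)^T$, of squared length $6$, to $(21/17,-7/4,21/17)^T$, whose squared length exceeds $6.1$.

Other work addresses different questions. Chatla (2022) replaces the N-W learner by a symmetric one. Park et al. (2009) let $n\to\infty$, as does Theorem 3 of Di Marzio and Taylor (2008); that setting is not considered here.

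### 3.2 Origins of the ingredients

The relation $d_iS_{ij}=d_jS_{ji}$ is *detailed balance*. Using it to turn squared transition probabilities into a trace is a standard device for reversible Markov chains; see Levin and Peres (2017, Chapter 12) and Shkolnikov (2012, Section 3.2). Lemma 1 applies this device to polynomials in $\mathbf S$, and its lower bound is a case of the inequality of Schur (1909). The contribution of this note is the observation that it settles the whole of part (ii).

In Theorem 1, non-negativity of the roots rests on the same positivity as in the original proof, and a maximal coordinate replaces the Perron-Frobenius theorem. Strict positivity needs more care. The original proof infers $\det\mathbf K>0$ from the fact that each diagonal entry exceeds the off-diagonal ones. That property is not enough, as the positive semidefinite $3\times3$ matrix with entries $\cos\{(i-j)\pi/4\}$ shows. We use instead the classical Fourier argument for the linear independence of translates; see Edwards (1951) for that topic, and Wendland (2005, Chapter 6) for strict positive definiteness.

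## 4 Discussion

### 4.1 Some extensions

The proof of Theorem 2 uses only that $\mathbf K$ is symmetric and that $\mathbf N$ is diagonal with positive diagonal entries. It therefore applies unchanged to multivariate designs.

The bounds also justify early stopping. Since $T_{2t}\le\rho^tT_t$, adding (3) and (4) gives

$$\text{ave-MSE}(b)\le\sigma^2-\frac{T_t}{n}\left\{2\sigma^2-\kappa(\|\mathbf m\|^2+\sigma^2)\rho^t\right\}.$$

If $\rho>0$ and $\sigma>0$, the right side is below $\sigma^2$ for all large $b$. As the limit of ave-MSE is $\sigma^2$, its minimum is attained at a finite step, whatever the regression function. Bühlmann and Yu (2003, Theorem 1) obtained such an improvement on $\sigma^2$ for symmetric learners.

### 4.2 Conclusions

The exponential tradeoff for the boosted N-W smoother follows from the residual identity, detailed balance and the Cauchy-Schwarz inequality. The quantity $V_t$ in (5) is the variance that a symmetric learner with the same roots would have. Thus asymmetry inflates the variance by a factor of at most $\kappa$, uniformly over the iterations.

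## Appendix

Beyond the invertibility of a Vandermonde matrix with distinct nodes, we use two textbook facts.

- For any square matrix with roots $\lambda_k$ and any polynomial $q$, the trace of $q$ evaluated at that matrix is $\sum_kq(\lambda_k)$.
- A self-adjoint operator on a finite-dimensional real inner product space has a basis of eigenvectors. This serves only to produce the matrix $\mathbf U$ named in Theorem 2(i).

**Proof of Theorem 1:** After rescaling, $K_h(x)=\int e^{\mathrm i\omega x}\,d\mu(\omega)$ for a finite positive measure $\mu$. Let $\mathbf S\mathbf v=\lambda\mathbf v$ with $\mathbf 0\ne\mathbf v\in\mathbb C^n$, and put $p(\omega):=\sum_jv_je^{-\mathrm i\omega x_j}$. Since $\mathbf K\mathbf v=\lambda\mathbf N^{-1}\mathbf v$,

$$\lambda\sum_jd_j|v_j|^2=\bar{\mathbf v}^T\mathbf K\mathbf v=\int|p|^2\,d\mu .$$

So $\lambda$ is real and non-negative. Each $\lambda v_i$ is a weighted average of the $v_j$, and choosing $i$ with $|v_i|$ maximal gives $\lambda\le1$.

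Suppose that $\lambda=0$. Then $p=0$ $\mu$-almost everywhere, so for every $x$

$$\sum_jv_jK_h(x-x_j)=\int e^{\mathrm i\omega x}p(\omega)\,d\mu(\omega)=0 .$$

Taking the Fourier transform of the left side gives $p(\omega)\int e^{-\mathrm i\omega x}K_h(x)\,dx=0$ for every $\omega$. The integral is continuous in $\omega$ and equals one at the origin, so $p$ vanishes near the origin. Differentiating there gives $\sum_jv_jx_j^k=0$ for $k=0,\dots,n-1$. This Vandermonde system forces $\mathbf v=\mathbf 0$, a contradiction.

Finally, all roots being in $(0,1]$, the smallest is below one exactly when $\operatorname{trace}\mathbf S=\sum_iK_h(0)/d_i$ is below $n$. This happens exactly when some off-diagonal entry of $\mathbf K$ is positive. $\square$

**Lemma 1** *For every real polynomial $q$,*

$$\sum_kq(\lambda_k)^2\le\|q(\mathbf S)\|^2\le\kappa\sum_kq(\lambda_k)^2 .$$

*Proof:* Put $\mathbf A:=q(\mathbf S)$. The matrices $\mathbf N^{-1}\mathbf S^r$, $r\ge 0$, are $\mathbf N^{-1},\mathbf K,\mathbf K\mathbf N\mathbf K,\dots$, all of them symmetric. Hence $d_iA_{ij}=d_jA_{ji}$, and

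$$\sum_kq(\lambda_k)^2=\operatorname{trace}\mathbf A^2=\sum_{i,j}A_{ij}A_{ji}=\sum_{i,j}\frac{d_i}{d_j}A_{ij}^2 .$$

The last sum is at least $\|\mathbf A\|^2/\kappa$, and the one before it is at most $\|\mathbf A\|^2$ by Cauchy-Schwarz. $\square$

**Proof of Theorem 2:** Put $\mathbf R:=\mathbf I-\mathbf S$. By (2), the first residual vector is $\mathbf R\mathbf y$, and each further step multiplies it by $\mathbf R$. So $\widehat{\mathbf m}_b=(\mathbf I-\mathbf R^t)\mathbf y$. As $\mathbf y$ has mean $\mathbf m$ and covariance $\sigma^2\mathbf I$,

$$\text{ave-bias}^2(b)=\frac1n\|\mathbf R^t\mathbf m\|^2,\qquad \text{ave-var}(b)=\frac{\sigma^2}{n}\|\mathbf I-\mathbf R^t\|^2. \tag{6}$$

*(i)* Since $d_iS_{ij}=d_jS_{ji}$, the matrix $\mathbf S$ is self-adjoint for the inner product $\sum_id_iu_iv_i$. Take a real eigenbasis as the columns of $\mathbf U$. Substituting $\mathbf R^t=\mathbf U\boldsymbol\Delta_t\mathbf U^{-1}$ in (6), and using $\|\mathbf A\|^2=\operatorname{trace}\mathbf A\mathbf A^T$, gives both formulas.

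*(ii)* Lemma 1 with $q(z)=(1-z)^t$ gives $\|\mathbf R^t\|^2\le\kappa T_{2t}$. Hence (3) and (4) follow from (6), because

$$\|\mathbf R^t\mathbf m\|^2\le\|\mathbf R^t\|^2\|\mathbf m\|^2,\qquad \|\mathbf I-\mathbf R^t\|^2=n-2T_t+\|\mathbf R^t\|^2,$$

by Cauchy-Schwarz in each row and by expanding the square, respectively. Lemma 1 with $q(z)=1-(1-z)^t$ gives (5). Since $T_t\le n\rho^t\to0$, the three limits follow from (3) and (4). $\square$
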